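\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd,mathrsfs}
\newcommand{\dl}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Qp}{\mathbb{Q}_{\ge 0}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Fun}{\mathsf{Fun}}
\newcommand{\cp}{\mathsf{copy}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\lin}{\mathsf{lin}}
\newcommand{\bd}{\mathsf{bd}}
\newcommand{\Next}{\mathsf{Next}}

\title{Category-theoretical Semantics of Description Logics with
Functional Roles: a Decidability Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a topos, concepts denote subobjects, and a role is functional when its
first projection is monic. We study subsumption with respect to general
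ontologies under this semantics, for the sixteen description logics obtained
from \dl{ALCHF} by adding any of transitive roles, inverse roles, nominals and
qualified at-most restrictions. For every intermediate propositional logic
$\Lambda$, we determine which of them are decidable over the toposes $\Set^W$
where $W$ is a poset validating $\Lambda$. The logics \dl{ALCHF} and \dl{SHF}
are decidable iff $\Lambda$ contains the linearity law. The four logics with
both nominals and inverse roles are decidable iff $\Lambda$ is classical. The
other ten are decidable iff $\Lambda$ is a finite-valued G\"odel logic. Most
of the undecidability results hold for arbitrary classes of toposes. In
particular, \dl{SHOIQ} is decidable in the internal logic of a Grothendieck
topos iff that topos is Boolean.
\end{abstract}

\section{Introduction}

The Description Logics (DLs) \cite{handbook} behind OWL Lite and OWL DL, namely
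\dl{SHIF} and \dl{SHOIN}, were chosen so that subsumption is decidable. This
guarantee was established for the set-theoretical semantics \cite{shoiq}.
Lawvere's axiomatization of sets \cite{lawvere} led to toposes, in which every
concept can be given a meaning through objects and arrows alone, but in which
negation need not be classical \cite{goldblatt}. Le Duc \cite{leduc} raised
this issue for \dl{ALC}. He imposed classical negation by explicit arrows,
argued that concept unsatisfiability is then unchanged, and proposed monic and
epic arrows as a way to treat functional roles. We ask what becomes of
reasoning with functional roles when classical negation is \emph{not} imposed:
how much classical logic does each DL need to remain decidable?

The arrow calculus of \cite{leduc} was developed further in
\cite{brieulle,tractable}, and other categorical accounts of DLs appear in
\cite{patterson,lambert}. Intuitionistic \dl{ALC}, without functionality, is
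studied in \cite{depaiva,ialc}. Two results are closest to our question. The
two-variable fragment of intuitionistic logic is undecidable \cite{kkz}.
On the other hand, fuzzy \dl{SROIQ} is decidable under the witnessed G\"odel
semantics, even with infinitely many truth values \cite{goedel}. In the latter
semantics two elements are always either equal or different. This fails in a
topos, and all our undecidability proofs exploit the failure.

\begin{example}\label{ex:intro}
An interpretation in the topos of maps between sets is a homomorphism
$\mathcal I_0\to\mathcal I_1$. Think of a civil register before and after
duplicates are removed. Suppose that two records $a,b$ of $\mathcal I_0$ become
one in $\mathcal I_1$. At the first stage, $b$ belongs to $\neg\neg\{a\}$ but
not to $\{a\}$. If $\mathsf{hasMother}$ is functional, the maternal lines of
$a$ and $b$ are merged in $\mathcal I_1$, generation by generation, although
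they may be disjoint in $\mathcal I_0$. An ontology can thus compare elements
that are arbitrarily far apart.
\end{example}

Sections~\ref{sec:set} and~\ref{sec:cat} fix the two semantics and state the
main result, Theorem~\ref{thm:main}. For the toposes $\Set^W$ over the posets
that validate an intermediate logic $\Lambda$, it reads as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Extension of \dl{ALCHF} by any of $\mathcal{S,O,I,Q}$ & Decidable iff $\Lambda$ is\\
\hline
none of $\mathcal{O,I,Q}$ & linear\\
some of them, but not both $\mathcal O$ and $\mathcal I$ & linear and of finite depth\\
both $\mathcal O$ and $\mathcal I$ & classical\\
\hline
\end{tabular}
\end{center}
Section~\ref{sec:undec} proves undecidability, mostly in a stronger form. For
instance, \dl{ALCHF} is undecidable in \emph{every} non-linear topos, and
\dl{ALCHOIF} in \emph{every} non-Boolean one. This includes the three-valued
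topos of Example~\ref{ex:intro}. Section~\ref{sec:dec} gives the matching
decision procedures.

Some ingredients have classical precedents: grids built from equivalence
relations \cite{ko}, counters stored as cardinalities \cite{d-f-l}, the
definability of homomorphism closures \cite{homclosure}, and finite
certificates obtained from well-quasi-orders \cite{wsts}.

\section{Syntax and set-theoretical semantics of \dl{SHOIQ}}\label{sec:set}

\begin{definition}[Syntax and set-theoretical semantics]
A \emph{role} is a role name $R$ or its inverse $R^-$. \emph{Concepts} are
built from concept names, $\top$, $\bot$ and nominals $\{o\}$ by $\neg C$,
$C\sqcap D$, $C\sqcup D$, $\exists R.C$, $\forall R.C$ and ${\le}n\,R.C$. An
\emph{ontology} is a finite set of axioms $C\sqsubseteq D$, $R\sqsubseteq S$,
$\Fun(R)$ and $\mathsf{Tra}(R)$, the last stating that $R$ and $R^-$ are
transitive. The preorder $\sqsubseteq^*$ is generated by the role inclusions
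and their inverses. Roles in $\Fun(R)$ and ${\le}n\,R.C$ must have no
transitive subrole.

Concepts and axioms are read as first-order formulas with equality in the
standard way \cite{handbook}. In particular $\{o\}(x)$ is $x=o$, the axiom
$\Fun(R)$ means $\top\sqsubseteq{\le}1\,R.\top$, and $({\le}n\,R.C)(x)$ is
\[
\forall y_0\dots y_n\Bigl(\bigwedge_i\bigl(R(x,y_i)\wedge C(y_i)\bigr)
\to\bigvee_{i<j}y_i=y_j\Bigr).
\]
\end{definition}

At-least restrictions are treated as abbreviations for negated at-most
restrictions. \dl{ALCHF} is the fragment without transitivity ($\mathcal S$),
nominals ($\mathcal O$), inverses ($\mathcal I$) and at-most restrictions
($\mathcal Q$). Restoring any of these four features gives our sixteen logics.
Under the set-theoretical semantics, subsumption is decidable in all of them
\cite{shoiq}. For a functional role $R$, we write $R(a)$ for the $R$-successor
of $a$.

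\section{Category-theoretical semantics of \dl{SHOIQ}}\label{sec:cat}

Toposes are elementary toposes. We use their standard first-order semantics
\cite{goldblatt,maclane}. The subobjects of an object $Y$ form a Heyting
algebra $\Sub(Y)$.

\begin{definition}[Interpretation in a topos]
An \emph{interpretation} in a topos $\E$ is a first-order structure in a slice
$\E/Y$. It consists of an object $\Delta$, a subobject of $\Delta$ for each
concept name, a subobject of $\Delta\times\Delta$ for each role name, and an
arrow $1\to\Delta$ for each individual name. \emph{Subsumption over a class
$\K$} of toposes is the following problem: given $\Ont,C,D$, does
$C\sqsubseteq D$ hold in every interpretation in a member of $\K$ that
satisfies $\Ont$?
\end{definition}

Slices allow interpretations to depend on parameters, as usual for validity in
the internal logic. The axiom $\Fun(R)$ holds iff the first projection
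$R\to\Delta$ is monic.

\begin{definition}[Linearity and depth]
Let $\lin=(p\to q)\vee(q\to p)$, $\bd_0=\bot$ and
$\bd_{k+1}=p_{k+1}\vee(p_{k+1}\to\bd_k)$. A topos \emph{validates} a
propositional formula if all its algebras $\Sub(Y)$ do. It is \emph{linear} if
it validates $\lin$, and \emph{Boolean} if it validates $\bd_1$. For a
consistent intermediate logic $\Lambda$, let $\K_\Lambda$ be the class of
toposes $\Set^W$ such that $W$ is a poset whose algebra $\Up(W)$ of up-sets
validates $\Lambda$.
\end{definition}

A poset validates $\lin$ iff its cones $\{v\mid v\ge w\}$ are chains. It
validates $\bd_k$ iff its chains have at most $k$ elements. The logics
containing $\lin$ and some $\bd_k$ are the finite-valued G\"odel logics.

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\mathcal L$ be one of the sixteen logics and $\Lambda$ a consistent
intermediate logic. Subsumption in $\mathcal L$ over $\K_\Lambda$ is decidable
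iff
\begin{enumerate}
\item $\lin\in\Lambda$, when $\mathcal L$ is \dl{ALCHF} or \dl{SHF};
\item $\Lambda$ is classical, when $\mathcal L$ has both nominals and inverses;
\item $\lin\in\Lambda$ and $\bd_k\in\Lambda$ for some $k$, in all other cases.
\end{enumerate}
\end{theorem}

The proof ends Section~\ref{sec:dec}. We first collect the tools for moving
between toposes.

A \emph{Kripke sheaf} over a poset $W$ of \emph{stages} is a functor from $W$
to set-theoretical interpretations and homomorphisms. We use the same letter
for an element and for its images at later stages. Atoms, equality, $\wedge$,
$\vee$ and $\exists$ are evaluated at the current stage, while $\neg$, $\to$
and $\forall$ range over this and all later stages. Truth persists along
$\le$. A \emph{countermodel} is a Kripke sheaf that satisfies $\Ont$ and has,
at some stage, an element in $C$ but not in $D$. A subsumption fails in
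$\Set^W$ iff it has a countermodel over a cone of $W$.

\begin{lemma}\label{lem:complete}
A subsumption with no countermodel holds in every topos. A subsumption holds in
every linear topos iff it has no countermodel over a chain, and this property
is recursively enumerable.
\end{lemma}
\begin{proof}
Intuitionistic predicate logic is sound for toposes and complete for Kripke
models with increasing domains \cite{goldblatt}. Its extension by the schema
$\lin$ is sound for linear toposes. By Corsi's theorem \cite{corsi}, it is
complete for such Kripke models over $\Qp$. Treat equality as a predicate, add
its finitely many congruence axioms to $\Ont$, and take the quotient at each
stage to obtain a Kripke sheaf. Conversely, $\Set^W$ is linear when $W$ is a
chain. \qed
\end{proof}

It is convenient to allow concepts $A\to B$, read as implications.

\begin{lemma}\label{lem:imp}
Implications can be eliminated effectively, using only \dl{ALC} axioms, without
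changing whether a subsumption holds in a given topos.
\end{lemma}
\begin{proof}
Working from the inside out, replace $A\to B$ by $\forall R.B$ with $R$ fresh,
and add $A\equiv\exists R.\top$, $B\sqsubseteq\forall R.B$ and
$\exists R.B\sqsubseteq B$. These axioms intuitionistically imply
$\forall R.B\equiv(A\to B)$. Indeed, $A\sqcap\forall R.B$ gives $\exists R.B$
and so $B$. Conversely, $(A\to B)(x)$ and $R(x,y)$ give $A(x)$, $B(x)$ and
$B(y)$. Any interpretation satisfies the new axioms when $R(x,y)$ is defined as
$A(x)\wedge x=y$. \qed
\end{proof}

We use two abbreviations.
\begin{itemize}
\item $\cp(A,R,B)$ is $(A\to\forall R.B)\sqcap(\exists R.B\to A)$. It says that
$B$ holds at an $R$-successor exactly when $A$ holds at the current element.
\item $R\doteq S$ is $\exists s.\top$, where $s$ is a fresh role with axioms
$s\sqsubseteq R$ and $s\sqsubseteq S$. For functional $R,S$ it implies
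$R(x)=S(x)$. In the models that we build, $s$ is $R\cap S$.
\end{itemize}

The \emph{fork} is the poset with a root below two incomparable stages $0$
and $1$.

\begin{lemma}\label{lem:algebra}
If $\bd_k$ fails in a Heyting algebra $H$, then $H$ has a subalgebra that is a
chain of $k+2$ elements. If $\lin$ fails in $H$, then some injection
$\Up(\text{fork})\to H$ preserves $\wedge,\vee,\to$ and $1$.
\end{lemma}
\begin{proof}
Let $u_0,\dots,u_k\ne1$ be the values of $\bd_0,\dots,\bd_k$ under a refuting
valuation. We have $u_i\le u_{i+1}$ and $u_{i+1}\to u_i=u_i$. So
$u_0<\dots<u_k<1$ is a subalgebra.

Next let $p=a\to b$ and $q=b\to a$ satisfy $p\vee q\ne1$. Then $p\to q=q$ and
$q\to p=p$. Hence $p\wedge q,p,q,p\vee q,1$ are distinct and have the operation
tables of $\Up(\text{fork})$. \qed
\end{proof}

A Kripke sheaf is \emph{small} if $W$ is finite with a least stage, the domain
at that stage is finite, and all transition maps are onto.

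\begin{lemma}\label{lem:transfer}
A subsumption fails in a topos $\E$ in each of the following cases.
\begin{enumerate}
\item It has a small countermodel over the chain of $k+1$ stages, and $\E$
does not validate $\bd_k$.
\item It has a small countermodel over the fork, neither $\bot$ nor $\neg$
occurs in $\Ont,C,D$, and $\E$ is not linear.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:algebra} gives an injection $\eta:\Up(W)\to\Sub(Y)$ that
preserves all connectives in use. Let $N$ be the domain at the least stage.
For $\bar a$ in $N$, let $\|\varphi(\bar a)\|$ be the set of stages where
$\varphi(\bar a)$ holds. In $\E/Y$, the values $\eta\|a=b\|$ define an
equivalence relation on the coproduct of $N$ copies of $1$. Let $\Delta$ be
the quotient. The values $\eta\|A(a)\|$ and $\eta\|R(a,b)\|$ respect this
relation, so they define an interpretation on $\Delta$.

The elements of $N$ give jointly epic arrows $1\to\Delta$, and they also cover
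every stage of the countermodel. So on both sides the quantifiers are finite
non-empty meets and joins over $N$. By induction, each $\varphi(\bar a)$ has
the value $\eta\|\varphi(\bar a)\|$. The axioms get the value $1$ and the
subsumption does not. \qed
\end{proof}

To describe a small sheaf, we give its least stage and say which elements are
identified later. Unless stated otherwise, a name is interpreted later by the
image of its first extension. For such a name $A$, persistence shows that an
axiom $A\sqsubseteq E$ needs checking only at the least stage.

\section{Undecidability under category-theoretical semantics}\label{sec:undec}

Each reduction starts from two recursively inseparable sets. It sends one of
them to subsumptions that hold over $\K$, and the other to subsumptions that
fail.

\subsection{Functional roles without linearity}

\begin{theorem}\label{thm:fork}
If $\K$ contains a non-linear topos, then subsumption in \dl{ALCHF} over $\K$
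is undecidable.
\end{theorem}
\begin{proof}
A domino system is a finite set of tiles with two compatibility relations
$H,V$. By the theorem of Gurevich and Koryakov \cite{bgg}, the systems that do
not tile the plane are recursively inseparable from those that tile a finite
torus. Given a system, take $\Fun(f)$, $\Fun(g)$ and the following axioms, for
$e\in\{0,1\}$ and tiles $d,d'$:
\begin{align}
&\top\sqsubseteq\cp(P_e,f,P_e)\sqcap\cp(P_e,g,P_e),\qquad
 (P_e\to P_{1-e})\sqsubseteq P_{1-e}\label{a1}\\
&S_e\sqsubseteq\Bigl(\bigsqcup_d A_{e,d}\Bigr)\sqcap\exists g.S_{1-e}
 \sqcap(P_e\to f\doteq g)\label{a2}\\
&A_{e,d}\sqsubseteq B_{e,d}\sqcap\Bigl(\bigsqcup_{V(d',d)}B_{1-e,d'}\Bigr)
 \sqcap\exists f.\bigsqcup_{H(d,d')}A_{e,d'}\label{a3}\\
&B_{e,d}\sqcap B_{e,d'}\sqsubseteq P_{1-e}\qquad(d\ne d').\label{a4}
\end{align}
To avoid $\bot$, an empty disjunction is read here as $P_0$. The subsumption is
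$S_0\sqsubseteq P_0\sqcup P_1$.

\emph{A countermodel yields a tiling.} Let $x$ refute the subsumption at stage
$w$. For $0\le t\le k$, the element $x_{t,k}=f^{k-t}(g^t(x))$ exists at $w$. By
(\ref{a2}) and (\ref{a3}) we can choose tiles $\tau(t,k)$ with
$x_{t,k}\in A_{t\bmod2,\tau(t,k)}$ and $H(\tau(t,k),\tau(t,k+1))$.

Fix $t<k$ and let $e=t\bmod2$. By (\ref{a1}) there is a stage $v\ge w$ at which
all these elements are in $P_e$ and none is in $P_{1-e}$. At $v$ we have
$x_{t,t+1}=x_{t+1,t+1}$ by (\ref{a2}), and so $x_{t,k}=x_{t+1,k}$ by
functionality. By (\ref{a3}), this element is in $B_{e,\tau(t,k)}$ and in some
$B_{e,d'}$ with $V(d',\tau(t+1,k))$. By (\ref{a4}), $d'=\tau(t,k)$. Thus $\tau$
tiles arbitrarily large squares, and the plane can be tiled.

\emph{A torus tiling yields a small countermodel over the fork.} Let $\tau$
tile $\mathbb Z_m^2$, with $m$ even. At the root, the domain is
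$\mathbb Z_m^2$, with $f(t,k)=(t,k+1)$ and $g(t,t)=(t+1,t+1)$. Put
\begin{gather*}
S_e=\{(t,t)\mid t\equiv e\},\qquad
A_{e,d}=\{(t,k)\mid t\equiv e,\ \tau(t,k)=d\},\\
B_{e,d}=\{(t,k),(t+1,k)\mid(t,k)\in A_{e,d}\},
\end{gather*}
where congruences are modulo $2$. At stage $e$, identify $(t,k)$ with
$(t+1,k)$ whenever $t\equiv e$. Let $P_e$ hold everywhere at stage $e$ and
nowhere else.

The identifications commute with $f$ and never merge two diagonal elements, so
$f$ and $g$ stay functional. Axioms (\ref{a1})--(\ref{a3}) hold by
construction. In (\ref{a4}), the left side is empty at the root and at stage
$e$, and the right side is full at stage $1-e$. The subsumption fails at
$(0,0)$. Lemmas~\ref{lem:complete} and~\ref{lem:transfer} finish the proof.
\qed
\end{proof}

\subsection{Nominals and inverse roles without excluded middle}

The remaining reductions use two-counter machines. A transition
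$\theta=(q,\mathit{op},q')$ increments a counter $j\in\{1,2\}$, decrements it,
or tests it for zero. A decrement is enabled only on a positive counter, and a
test only on a zero counter. At most one transition is enabled in any
configuration.

The run starts in $(q_0,0,0)$, and the only transition $\theta_0$ leaving $q_0$
is a zero test. We assume that states record parities: there are bits
$\pi_j(q)$, equal to $0$ for $q_0$, which flip exactly along the transitions
that change counter $j$. A machine \emph{halts} if its run is finite. It
\emph{returns} if it visits $q_0$ again, with both counters zero at the first
such visit.

Halting and returning machines are recursively inseparable. This follows from
the inseparability of acceptance and rejection and from Minsky's simulation
\cite{minsky}, by emptying the counters and restarting upon acceptance.

We write $n_j(i)$ for the value of counter $j$ after $i$ steps. There is a
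concept name $Q_\theta$ for each transition. We put
$Q=\bigsqcup_\theta Q_\theta$, and $\Next_\theta$ is the disjunction of the
$Q_{\theta'}$ such that $\theta'$ starts where $\theta$ ends.

\begin{theorem}\label{thm:boolean}
If $\K$ contains a non-Boolean topos, then subsumption in \dl{ALCHOIF} over
$\K$ is undecidable.
\end{theorem}
\begin{proof}
Let $\mathsf{Inc}_j$ be the disjunction of the $Q_\theta$ that increment $j$.
Let $\mathsf{Dec}_j$ be $\exists f^-$ applied to the disjunction of those that
decrement $j$. The ontology makes $f,f^-,b_j,d_j$ functional and the
$Q_\theta$ pairwise disjoint. It also contains
\begin{align}
&Q_\theta\sqsubseteq\exists f.\Next_\theta\sqcap\exists f^-.Q,\qquad
 Q_{\theta_0}\sqsubseteq\{o\}\label{c1}\\
&Q_\theta\sqcap T_j\sqsubseteq\bot\qquad
 \text{if $\theta=\theta_0$ or $\theta$ tests $j$ for zero}\label{c2}\\
&\top\sqsubseteq\cp(Z,R,Z)\qquad\text{for }R\in\{f,b_j,d_j\},\label{c3}
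\end{align}
and, for $(R,g,E)=(f,b_j,\mathsf{Inc}_j)$ and
$(R,g,E)=(f^-,d_j,\mathsf{Dec}_j)$,
\begin{align}
&E\sqsubseteq\exists g.T_j\sqcap\neg\neg(R\doteq g)\label{c4}\\
&T_j\sqsubseteq\exists R^-.T_j\sqcup\exists g^-.E\label{c5}\\
&\exists R^-.T_j\sqcap\exists g^-.\top\sqsubseteq Z.\label{c6}
\end{align}
The subsumption is $Q_{\theta_0}\sqsubseteq Z$.

\emph{A countermodel yields an infinite run.} Let $x_0$ refute the subsumption
at stage $w$. We work at $w$, in the connected component of $x_0$ under
$f,b_j,d_j$, where $Z$ is false by (\ref{c3}). By (\ref{c1}), the elements
$x_i=f^i(x_0)$ exist and carry consecutive transitions $\theta_i$.

Write $y\approx z$ if $\neg\neg(y=z)$ holds at $w$. This is an equivalence
relation. It is preserved by functional roles, and it never relates members of
disjoint concepts. We claim that
\begin{equation}\label{c7}
z\in Q\text{ and }z\approx x_i\quad\text{imply}\quad z=x_i.
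\end{equation}
If $i=0$, then $z\in Q_{\theta_0}$, so $z=o=x_0$. If $i>0$, then
$f^-(z)\in Q$ and $f^-(z)\approx x_{i-1}$, and we use induction and $\Fun(f)$.

Let $N_j(i)=\{y\in T_j\mid y\approx x_i\}$. The role $f$ restricts to a partial
injection from $N_j(i)$ to $N_j(i+1)$. An element $y\in N_j(i+1)$ outside its
range has no $f$-predecessor in $T_j$. By (\ref{c5}), $y=b_j(z)$ for some
$z\in\mathsf{Inc}_j$. By (\ref{c4}), $f(z)\approx y\approx x_{i+1}$. Hence
$z\approx x_i$, and $z=x_i$ by (\ref{c7}). Conversely, if $\theta_i$ increments
$j$, then $b_j(x_i)$ is in $N_j(i+1)$ by (\ref{c4}) and outside the range by
(\ref{c6}).

So the range misses one element if $\theta_i$ increments $j$, and none
otherwise. Symmetrically, the domain misses exactly $d_j(x_{i+1})$ if
$\theta_i$ decrements $j$, and nothing otherwise. By (\ref{c2}), $N_j(i)$ is
empty at the start and at zero tests of $j$. Therefore the $\theta_i$ form an
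infinite run with counter values $|N_j(i)|$.

\emph{A returning machine yields a small countermodel with two stages.} Let the
first return take $m$ steps. The first stage has elements $x_i$ for
$i\in\mathbb Z_m$, and $(j,i,k)$ for $1\le k\le n_j(i)$. Put $o=x_0$, put $x_i$
in $Q_\theta$ for the transition $\theta$ taken at time $i$, and put $(j,i,k)$
in $T_j$. Let $f$ add one to the index $i$ whenever the result exists. If step
$i$ increments $j$, let $b_j(x_i)=(j,i+1,n_j(i+1))$. If it decrements $j$, let
$d_j(x_{i+1})=(j,i,n_j(i))$.

At the second stage, identify each $(j,i,k)$ with $x_i$. Let $Z$ be empty at
the first stage and full at the second. There, $f$ is a cycle,
$b_j\subseteq f$ and $d_j\subseteq f^-$, which gives functionality and the
double negations in (\ref{c4}). The left side of (\ref{c6}) is empty at the
first stage. The other axioms are read off the run, and $x_0$ refutes the
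subsumption. Apply Lemmas~\ref{lem:complete} and~\ref{lem:transfer}. \qed
\end{proof}

\subsection{Unbounded depth}

\begin{theorem}\label{thm:depth}
\begin{enumerate}
\item If no $\bd_k$ is valid throughout $\K$, then subsumption over $\K$ is
undecidable in \dl{ALCHIF} and in \dl{ALCHOF}.
\item If $\K$ consists of linear toposes and contains $\Set^{\Qp}$, then
subsumption in \dl{ALCHQ} over $\K$ is undecidable, even when the subsumer is
$\bot$.
\end{enumerate}
\end{theorem}

The three reductions share one simulation. Counter $j$ is stored in the truth
value of a concept $X_j$, and $Y_j$ holds the value that precedes it. To check
that a step does not skip values, we use auxiliary elements with a colour $K_0$
or $K_1$, which merge with the run when a concept $M$ becomes true.

Write $Y\prec X$ for $(X\to Y)\to X$. Over a chain, and at a stage where $X$ is
false, it says that the set of stages where $Y$ holds is strictly contained in
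that of $X$. Let $\mathsf{Op}_{\theta,j}$ be
\[
\begin{array}{l@{\qquad}l}
\cp(X_j,r,Y_j)\sqcap\forall r.\neg\neg X_j&\text{if $\theta$ increments $j$,}\\
\cp(Y_j,r,X_j)\sqcap\neg\neg X_j&\text{if $\theta$ decrements $j$,}\\
\cp(X_j,r,X_j)\sqcap\neg X_j&\text{if $\theta$ tests $j$ for zero,}\\
\cp(X_j,r,X_j)&\text{otherwise.}
\end{array}
\]
The common axioms, for $c\in\{0,1\}$, $j\in\{1,2\}$ and $\theta$ starting in
$q$, are
\begin{align}
&\Fun(f),\quad\top\sqsubseteq\exists f.\top\sqcap\cp(M,f,M),\quad
 K_c\sqsubseteq\forall f.K_c\label{b1}\\
&Q_\theta\sqsubseteq\exists r.\top\sqcap\forall r.\Next_\theta\sqcap
 P_{j,\pi_j(q)}\sqcap\mathsf{Op}_{\theta,j}\sqcap
 \bigl(\neg X_j\sqcup(Y_j\prec X_j)\bigr)\label{b2}\\
&K_c\sqcap\bigl(M\to(X_j\sqcap P_{j,1-c})\bigr)\sqsubseteq
 M\sqcup(M\to Y_j)\label{b3}\\
&\exists r.X_j\sqsubseteq U.\label{b4}
\end{align}
Put $C_0=Q_{\theta_0}\sqcap\neg X_1\sqcap\neg X_2$. Given a stage $w$, let
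$A[x]$ be the set of stages $v\ge w$ at which $x\in A$.

\begin{lemma}\label{lem:probe}
In a model of (\ref{b1})--(\ref{b4}) over a chain, let $x_0,\dots,x_m$ be an
$r$-path at stage $w$ with $x_0\in C_0$. Let $\mathcal U$ be a finite family of
non-empty up-sets not containing $w$, coloured by
$\kappa:\mathcal U\to\{0,1\}$. Assume that
\begin{enumerate}
\item every non-empty $X_j[x_i]$ belongs to $\mathcal U$;
\item whenever $u\in\mathcal U$ and $u\subseteq X_j[x_i]$, there is a
\emph{probe}: an element $t\in K_{\kappa(u)}$ at stage $w$ such that $M[t]=u$
and $t=x_i$ throughout $u$.
\end{enumerate}
Then the machine runs for at least $m$ steps.
\end{lemma}
\begin{proof}
By (\ref{b2}), choose consecutive transitions $\theta_i$, starting in states
$q_i$, with $x_i\in Q_{\theta_i}$. Applying (\ref{b3}) to a probe gives, for
$u\in\mathcal U$,
\begin{equation}\label{b5}
Y_j[x_i]\subsetneq u\subseteq X_j[x_i]\quad\Longrightarrow\quad
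\kappa(u)=\pi_j(q_i).
\end{equation}
In particular, a non-empty $X_j[x_i]$ has colour $\pi_j(q_i)$, by (\ref{b2}).

List the members of $\mathcal U$ contained in $X_j[x_i]$ in increasing order.
We show by induction on $i$ that $\theta_0,\dots,\theta_{i-1}$ is a run, and
that this list consists of exactly $n_j(i)$ non-empty blocks, coloured
$1,0,1,\dots$ in turn. For $i=0$ the list is empty.

If $\theta_i$ does not change counter $j$, the list is unchanged. If it tests
$j$ for zero, the list is empty, so the test is enabled. If it increments $j$,
then $X_j[x_i]=Y_j[x_{i+1}]\subsetneq X_j[x_{i+1}]$. By (\ref{b5}), exactly one
block of the next colour is appended.

If it decrements $j$, then $X_j[x_i]\ne\emptyset$, so $n_j(i)>0$. Moreover
$X_j[x_{i+1}]=Y_j[x_i]$, so by (\ref{b5}) the members removed all lie in the
last block. If some of that block remained, then $X_j[x_{i+1}]$ would belong to
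it and have colour $\pi_j(q_i)$. But its colour is $\pi_j(q_{i+1})$. So exactly
one block is removed. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:depth}.}
For a concept name $V$, take a fresh functional role $g_V$ and put
$\mathsf{New}(V)=\exists g_V.(K_0\sqcup K_1)\sqcap\cp(V,g_V,M)$.

\smallskip\noindent\emph{Part 1.} By Theorem~\ref{thm:fork}, we may assume that
all members of $\K$ are linear. The subsumption is $C_0\sqsubseteq U$. To the
common axioms add $r\sqsubseteq f$, $\exists r.U\sqsubseteq U$,
$Q\sqsubseteq\mathsf{New}(X_j)$, and one of the following lines:
\begin{align*}
(\mathcal I)\quad&Q\sqsubseteq(X_j\to f\doteq g_{X_j}),\quad\Fun(f^-),\quad
 K_c\sqsubseteq\exists f^-.K_c\\
(\mathcal O)\quad&Q\sqsubseteq\forall g_{X_j}.(M\to\{o\}),\quad
 Q_{\theta_0}\sqsubseteq\{o\}.
\end{align*}

Let $x_0$ refute the subsumption at a stage $w$ of a chain, and fix any $m$.
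The elements $x_i=f^i(x_0)$ form an $r$-path. At $w$, the concept $U$ is false
along this path, and hence so is $X_j$, by (\ref{b4}). Let $\mathcal U$ consist
of the non-empty sets $X_j[x_l]$ with $l\le m$.

For each $u\in\mathcal U$, choose $j,l$ with $u=X_j[x_l]$, and let $\kappa(u)$
be a colour of $t=g_{X_j}(x_l)$. Then $M[t]=u$. Throughout $u$, we have
$t=x_{l+1}$ under $(\mathcal I)$ and $t=x_0$ under $(\mathcal O)$. Moving from
$t$ along $f$, and under $(\mathcal I)$ also along $f^-$, gives a probe for
every $x_i$. By Lemma~\ref{lem:probe}, the machine does not halt.

Now let the machine first return after $m$ steps, with counters at most
$N\ge1$. Take the chain of $N+1$ stages. Let $u_n$ be the set of its last $n$
stages, with $u_{-1}=u_0=\emptyset$. The elements are $x_i$ and $t_{i,n}$ for
$i\in\mathbb Z_m$ and $0\le n\le N$. We identify $t_{i,n}$ with $x_i$ on $u_n$.

The role $f$ adds one to $i$, and $r$ is its restriction to the $x_i$. Put
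$o=x_0$, put $x_i$ in $Q_\theta$ for the transition taken at time $i$, and put
$t_{i,n}$ in $K_{n\bmod2}$. Let $g_{X_j}(x_i)$ be $t_{i+1,n_j(i)}$ under
$(\mathcal I)$ and $t_{0,n_j(i)}$ under $(\mathcal O)$. Let $M$ hold of the
$x_i$, so that $M[t_{i,n}]=u_n$. For every element of index $i$, the concepts
$U,X_j,Y_j$ hold exactly on $u_N,u_{n_j(i)},u_{n_j(i)-1}$ respectively, and
$P_{j,c}$ holds iff $n_j(i)\equiv c\pmod 2$.

Axiom (\ref{b3}) needs checking only at an element $t_{i,n}$ that is not yet
merged, with $n\equiv c$. If $n=0$, then $M\to Y_j$ is trivial. Otherwise the
premise says that $n\le n_j(i)$ and that their parities differ. So
$n\le n_j(i)-1$, which is $M\to Y_j$. Functionality holds because the
identifications commute with $f$ and keep the $x_i$ distinct. The remaining
axioms are read off the run, and $x_0$ refutes the subsumption at the least
stage. Lemmas~\ref{lem:complete} and~\ref{lem:transfer} give Part~1.

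\smallskip\noindent\emph{Part 2.} Probes can now only move forward, so they
must be laid down before the run needs them. The subsumption is
$C_0\sqcap\neg U\sqsubseteq\bot$. To the common axioms add $f\sqsubseteq r$ and
\begin{align}
&Q\sqsubseteq\mathsf{New}(U)\sqcap(U\to f\doteq g_U)\label{q1}\\
&Q\sqsubseteq(\forall r.U\to U)\sqcap\cp(U,r,U')\sqcap
 \forall r.(U'\prec U)\label{q2}\\
&Q\sqsubseteq\exists f.U\sqcap{\le}1\,r.U.\label{q3}
\end{align}

Let $x_0\in C_0\sqcap\neg U$ at a stage $w_0$ of a chain, and fix $m$. Suppose
that $x_i$ is in $Q$ but not in $U$ at stage $w_i$. Let $u_i$ be the set of
later stages at which $x_i\in U$, so that $u_0=\emptyset$. Consider the
finitely many statements $f^k(x_i)\in X_j$ with $k\le m$. Choose $v_i\ge w_i$
outside $u_i$, so late that each of these statements that holds at some stage
outside $u_i$ holds at $v_i$.

By (\ref{q2}), $\forall r.U$ fails for $x_i$ at $v_i$. So at some stage
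$w_{i+1}\ge v_i$ there is an $r$-successor $x_{i+1}$ of $x_i$ outside $U$. By
(\ref{q2}) again, $u_i\subsetneq u_{i+1}$. By (\ref{q3}), $x_{i+1}=f(x_i)$
throughout $u_{i+1}$.

Take $w=w_m$. For $l<i\le m$, we have $x_i=f^{i-l}(x_l)$ throughout $u_{l+1}$.
By the choice of $v_l$, if $X_j[x_i]$ meets $u_{l+1}\setminus u_l$, then it
contains $u_{l+1}$. Also $X_j[x_i]\subseteq u_{i-1}$ by (\ref{b4}). Hence, for
$i>0$, the set $X_j[x_i]$ is one of $u_0,\dots,u_{i-1}$.

Let $\mathcal U=\{u_1,\dots,u_m\}$, and let $\kappa(u_l)$ be a colour of
$g_U(x_l)$. If $u_l\in\mathcal U$ is contained in $X_j[x_i]$, then $l<i$, and
by (\ref{q1}) the element $f^{i-l-1}(g_U(x_l))$ is a probe. By
Lemma~\ref{lem:probe}, the machine does not halt.

Conversely, suppose that the run is infinite. We build a countermodel over
$\Qp$. Let $s$ range over finite strictly decreasing sequences of rationals
greater than $w$. The elements at stage $w$ are the pairs $(i,s)$ with
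$|s|\le i$, and the starred pairs $(i,s)^*$ with $|s|<i$. The map to a later
stage $v$ deletes the entries $\le v$, and drops the star if it deletes
anything.

The role $f$ adds one to $i$. The role $r$ consists of $f$ and of all edges
from $(i,s)$ to $(i+1,sb)$, where $|s|=i$ and $sb$ extends $s$ by one entry.
Let $g_U(i,s)$ be $(i+1,s)^*$ if $|s|=i$, and $(i+1,s)$ otherwise.

Let $L_n$ be the condition $n>|s|$. At an element of index $i$, interpret
$U,U',X_j,Y_j$ by $L_i,L_{i-1},L_{n_j(i)},L_{n_j(i)-1}$, and let $P_{j,c}$ hold
iff $n_j(i)\equiv c$. The unstarred elements form $M$. They belong to both
colours, and to $Q_\theta$ for the transition taken at time $i$. A starred
element has colour $|s|\bmod2$. The transition maps are homomorphisms.

The following four facts give the axioms.
\begin{itemize}
\item $L_0$ never holds. For $n\ge1$, $L_n$ eventually holds, and
$L_{n-1}\prec L_n$ is valid, since the entries of $s$ are deleted at distinct
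stages.
\item For $n\le i$, the condition $L_n$ has the same value at an element of
index $i$ and at its $r$-successors. Also $n_j(i+1)\le i$, because $\theta_0$
is a test. With the first fact, this gives (\ref{b2}), (\ref{b4}) and the last
two conjuncts of (\ref{q2}).
\item The only $r$-successor of $(i,s)$ in $U$ is $(i+1,s)$. If $(i,s)\notin U$,
then by density it has a successor $(i+1,sb)\notin U$. This gives (\ref{q3})
and the rest of (\ref{q2}).
\item Let $(i,s)^*$ have $|s|=l$. If $l=0$, it never enters $M$. Otherwise it
enters $M$ with a sequence of length $l-1$. The premise of (\ref{b3}) then says
that $n_j(i)\ge l$ and that their parities differ. So $n_j(i)-1>l-1$, which
gives $M\to Y_j$.
\end{itemize}
Axioms (\ref{b1}) and (\ref{q1}) hold by definition. The element of index $0$
is in $C_0\sqcap\neg U$. Lemma~\ref{lem:complete} completes the proof. \qed

\section{Decidability under category-theoretical semantics}\label{sec:dec}

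The usual elimination of transitivity \cite{tobies} carries over, provided that
both quantifiers are treated.

\begin{lemma}\label{lem:trans}
Transitivity axioms can be eliminated effectively, preserving the existence of
a countermodel over any given poset.
\end{lemma}
\begin{proof}
Close the set of subconcepts of the input under passing from $\forall S.E$ to
$\forall R.E$, and from $\exists S.E$ to $\exists R.E$, for transitive
$R\sqsubseteq^*S$. Replace the transitivity axioms by their consequences
$\forall S.E\sqsubseteq\forall R.\forall R.E$ and
$\exists R.\exists R.E\sqsubseteq\exists S.E$ for these concepts and roles.

Given a model of the result, add to each role $S$, at each stage, the
transitive closures of its transitive subroles. The transition maps remain
homomorphisms, the role axioms hold, and the roles in $\Fun$ and in at-most
restrictions are unchanged. By induction, using the new axioms along
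$R$-paths, each concept of the closed set keeps its extension. \qed
\end{proof}

Below, $\cl$ is a finite set of concepts, closed under subconcepts and
containing those of the input. A \emph{type} is a subset of $\cl$ that respects
$\top,\bot,\sqcap,\sqcup$ and the concept inclusions of the ontology.

\subsection{Finite chains}

\begin{theorem}\label{thm:finite}
For every finite chain $W$, subsumption in $\Set^W$ is decidable for \dl{SHIQ}
and for \dl{SHOQ}.
\end{theorem}

We remove one stage at a time, using a lemma about the set-theoretical
semantics.

\begin{lemma}\label{lem:hom}
Let $\mathcal L$ be \dl{ALCHIQ} or \dl{ALCHOQ}. Let $\Ont$ and $G$ be an
ontology and a concept of $\mathcal L$, and let $\Sigma$ be a finite set of
names that contains their individual names. One can compute $\Ont'$ and $G'$ in
$\mathcal L$, over $\Sigma$ and fresh names, such that the following are
equivalent for every set-theoretical interpretation $\mathcal J$ of $\Sigma$.
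\begin{enumerate}
\item There are a model $\mathcal I$ of $\Ont$ with $G^{\mathcal I}\ne\emptyset$
and a map $h:\mathcal I\to\mathcal J$ that preserves the role and individual
names of $\Sigma$, and preserves and reflects its concept names.
\item $\mathcal J$ expands to a model of $\Ont'$ in which $G'$ is non-empty.
\end{enumerate}
\end{lemma}
\begin{proof}
Write functionality by at-most restrictions, put the concept names and nominals
of $\Sigma$ into $\cl$, and let $N$ bound all numbers that occur. Here types
must also respect classical negation.

A \emph{link} $\ell=(t,\rho,t')$ consists of two types and a non-empty set
$\rho$ of roles over the names in use, closed upward under $\sqsubseteq^*$. If
$\mathcal L$ has inverses, put $\ell^-=(t',\rho^-,t)$. A \emph{star} $\sigma$
is a type $t_\sigma$ with a multiset of links starting at $t_\sigma$, of
multiplicities at most $N+1$, subject to two conditions. First, a restriction
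in $\cl$ belongs to $t_\sigma$ iff it is true of an element with exactly these
neighbours. Second, at most one occurrence of a link ends in any given type
that contains a nominal.

Take fresh names $F_\sigma$ and $P_\ell$. Let
$G'=\bigsqcup\{F_\sigma\mid G\in t_\sigma\}$, and let $\Ont'$ consist of:
\begin{itemize}
\item $F_\sigma\sqsubseteq A$ if $A\in t_\sigma$, and
$F_\sigma\sqsubseteq\neg A$ otherwise, for concept names $A\in\Sigma$;
\item $P_\ell\sqsubseteq R$, for the roles $R$ over $\Sigma$ that occur in
$\ell$;
\item $F_\sigma\sqsubseteq\exists P_\ell.\bigsqcup_{\sigma'}F_{\sigma'}$ for
each $\ell$ in $\sigma$, where $\sigma'$ ranges over the stars whose type is
the target of $\ell$ and which, if $\mathcal L$ has inverses, contain $\ell^-$;
\item for each nominal, axioms saying that the $F_\sigma$ with
$\{o\}\in t_\sigma$ are pairwise disjoint and have union $\{o\}$.
\end{itemize}

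``$1\Rightarrow2$''. Each element of $\mathcal I$ has a star, obtained by
truncating multiplicities. Interpret $F_\sigma$ as the $h$-image of the
elements with star $\sigma$, and $P_\ell$ as the image of the pairs with link
$\ell$.

``$2\Rightarrow1$''. We build $\mathcal I$ from nodes labelled $(d,\sigma)$ with
$d\in F_\sigma$, and $h$ returns $d$. Start with one node for each non-empty
$F_\sigma$ whose type contains a nominal. Each nominal belongs to exactly one
of these nodes. Add a node witnessing $G'$, unless there is one already.

For a node $(d,\sigma)$ and each occurrence of a link $\ell$ in $\sigma$,
choose $(d',\sigma')$ by the third group of axioms. Add an edge, carrying the
roles of $\ell$, to a node with this label. Use the existing node if
$t_{\sigma'}$ contains a nominal, and a fresh node otherwise. If $\mathcal L$
has inverses, the new edge counts as one occurrence of $\ell^-$ at the fresh
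node.

Since $\mathcal L$ does not have both nominals and inverses, every node gets
exactly the neighbours prescribed by its star. By induction, it satisfies
exactly the concepts of $\cl$ that are in its type. The first, second and
fourth groups of axioms give the required properties of $h$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:finite}.}
Eliminate transitivity. It suffices to decide whether the subsumption can fail
at the first stage of a chain $1<\dots<k$. Take concept names $[E]_i$ for
$E\in\cl$ and $i\le k$, and put $[E]_{k+1}=\top$. Let $E^i$ result from $E$ by
replacing each immediate subconcept $F$ by $[F]_i$. Let $\Ont_i$ consist of the
role axioms of $\Ont$ and
\begin{itemize}
\item $[E]_i\sqsubseteq[F]_i$, for $E\sqsubseteq F$ in $\Ont$;
\item $[A]_i\sqsubseteq[A]_{i+1}$, for concept names $A$;
\item $[E]_i\equiv E^i\sqcap[E]_{i+1}$, if $E$ starts with $\neg$, $\forall$ or
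$\le$;
\item $[E]_i\equiv E^i$, for all other $E$.
\end{itemize}
These are the truth clauses for Kripke sheaves. So a countermodel amounts to
set-theoretical models $\mathcal I_i$ of $\Ont_i$, with $[C]_1\sqcap\neg[D]_1$
non-empty in $\mathcal I_1$, and maps $\mathcal I_i\to\mathcal I_{i+1}$ that
preserve the original roles and individuals, and preserve and reflect the names
$[E]_{i+1}$.

Apply Lemma~\ref{lem:hom} to $\Ont_1$ and $[C]_1\sqcap\neg[D]_1$, add $\Ont_2$
to the result, and repeat. After $k-1$ rounds we are left with a single
set-theoretical satisfiability test, which is decidable. \qed

\subsection{Arbitrary chains}

\begin{theorem}\label{thm:linear}
Subsumption in \dl{SHF} over the class of all linear toposes is decidable.
\end{theorem}

There is no longer a bound on the number of stages. Instead we describe, by a
finite tree, the history of a group of elements that eventually merge.

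By Lemma~\ref{lem:trans}, fix an \dl{ALCHF} input $\Ont,C,D$. Let $\cl$ also
contain $\exists R.\top$ for every role $R$ of the input, and $\exists R.E$
whenever it contains $\forall R.E$. Call $R$ \emph{bound} if $R\sqsubseteq^*S$
for some $S$ with $\Fun(S)\in\Ont$, and \emph{free} otherwise. For types, write
$t\to_Rt'$ if the following hold whenever $R\sqsubseteq^*S$:
\[
\forall S.E\in t\ \Rightarrow\ E\in t',\qquad\qquad
E\in t'\text{ and }\exists S.E\in\cl\ \Rightarrow\ \exists S.E\in t.
\]

\begin{definition}[Traces]
A \emph{trace} is a sequence of types
$\tau=(\tau_1\subsetneq\dots\subsetneq\tau_k)$, $k\ge1$, such that, for all $i$
and all concepts in $\cl$:
\begin{itemize}
\item $\neg E\in\tau_i$ iff $E\notin\tau_k$;
\item for bound $R$, $\forall R.E\in\tau_i$ iff every $\tau_l$ with $l\ge i$
that contains $\exists R.\top$ contains $\exists R.E$.
\end{itemize}
Write $\tau\rightsquigarrow\tau'$ if $\tau'$ is $\tau$, or $\tau$ without its
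first type. An \emph{$R$-alignment} of $\tau$ with $\tau'$ is a finite
increasing sequence of pairs $(t,t')$ with $t\to_Rt'$, whose coordinates run
through exactly the types of $\tau$ and of $\tau'$.

A set $\Theta$ of traces is \emph{supported} if it is closed under non-empty
suffixes and satisfies the following, for each $\tau\in\Theta$ and free $R$.
\begin{itemize}
\item If $\exists R.E\in\tau_1$, then $\tau$ has an $R$-alignment with some
$\tau'\in\Theta$ such that $E\in\tau'_1$.
\item If $\forall R.E\in\cl$ and $\tau_1$ is the last type of $\tau$ that omits
it, then $\tau$ has an $R$-alignment with some $\tau'\in\Theta$ such that
$E\notin\tau'_1$.
\end{itemize}
It is \emph{refuting} if it is supported and some $\tau\in\Theta$ has
$C\in\tau_1$ and $D\notin\tau_1$.
\end{definition}

\begin{definition}[Bundles]
Fix a supported $\Theta$. A \emph{fan} for $\tau\in\Theta$ partitions the bound
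roles $R$ with $\exists R.\top\in\tau_1$ into classes, and gives each class a
trace in $\Theta$. If the class of $R$ has trace $\tau'$, we require that
$\tau_1\to_R\tau'_1$, that $\exists R.E\in\tau_1$ implies $E\in\tau'_1$, and
that the class contains all bound superroles of $R$. Let $K$ be the total
number of fans.

A \emph{bundle} is a finite rooted tree labelled by $\Theta$, in which the
label of the root has length one, and $\tau\rightsquigarrow\tau'$ whenever a
node has label $\tau$ and its parent has label $\tau'$. The \emph{path} of
$\tau$ is the bundle formed by its suffixes.

A \emph{decoration} of a bundle first replaces each node by a path of between
$1$ and $K$ nodes with the same label, attaching the old children to the lowest
one. It then gives each node a fan for its label. Each class $\gamma$ at a node
must be contained in a class $\gamma'$ at the parent, with the trace of
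$\gamma$ related by $\rightsquigarrow$ to that of $\gamma'$. The classes at the
root must have traces of length one.

The pairs (node, class), with this parent relation and labelled by the traces
of the classes, form a forest. Its trees are the \emph{successor bundles} of
the decoration. A set $\mathcal G$ of bundles is \emph{closed} if it contains
the path of every $\tau\in\Theta$, and each of its members has a decoration
whose successor bundles are all in $\mathcal G$.
\end{definition}

In a bundle, time runs from the leaves to the root, and branching records
merges. A \emph{point} of a Kripke sheaf is an element together with its stage.
Points are ordered by the transition maps.

\begin{lemma}\label{lem:sound}
If a refuting $\Theta$ has a closed set of bundles, then there is a
countermodel over $\Qp$.
\end{lemma}
\begin{proof}
A \emph{timing} of a bundle gives each node $v$ a non-empty rational interval
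$[a_v,b_v)$, where $b_v$ is the left end for the parent of $v$, and
$b_v=\infty$ for the root. A timed bundle supplies the points $(v,w)$ with
$w\in[a_v,b_v)$. The transition maps move towards the root. The type of $(v,w)$
is the first type of the label of $v$. So the future of this point runs through
exactly the types of that label.

Start with a path that witnesses that $\Theta$ is refuting, timed from $0$.
Process each timed bundle that has been created as follows.

For the bound roles, choose a decoration with successor bundles in the closed
set, and subdivide the intervals accordingly. Add fresh copies of the successor
bundles, with the inherited timing. Join $(v,w)$ to $((v,\gamma),w)$ by all
superroles of the members of $\gamma$.

For the free roles, consider each point $p$ and each alignment that the
definition of a supported set requires for its label, say an $R$-alignment with
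$\tau'$. Add a fresh path of $\tau'$ that starts at the stage of $p$. Time it
to follow the alignment along the future of $p$, which is possible because
intervals can be subdivided. Join the two futures by all superroles of $R$.
These roles are all free.

In the union of this construction, edges persist, role inclusions hold, and
each bound role has at most one successor. Interpret concept names according to
types. By induction on $E\in\cl$, a point satisfies $E$ iff $E$ is in its type.
For $\neg$, use the definition of traces. For bound roles, $\exists R.E$
follows from the definition of fans, and then $\forall R.E$ from that of
traces. For free roles, one direction follows from $\to_R$ on every edge, and
the other from the added paths. In the case of an omitted $\forall R.E$, use a
later point whose type is the last to omit it. \qed
\end{proof}

\begin{lemma}\label{lem:regular}
If there is a countermodel over a chain, then some refuting $\Theta$ has a
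closed set of bundles that is definable in monadic second-order logic (MSO).
\end{lemma}
\begin{proof}
The types in the future of a point form a trace. Let $\Theta$ be the set of
these traces. It is refuting, since the future of an $R$-edge gives an
$R$-alignment. Each point also has an actual fan, in which bound roles are
grouped by equality of their successors.

A \emph{ray} is a non-empty upward closed chain of points. It need not have a
least point. A \emph{realization} of a bundle assigns a ray $L_v$ to each node
$v$, as follows. Write $L_v^+$ for the ray of the parent of $v$, or $\emptyset$
if $v$ is the root. Then $L_v^+\subsetneq L_v$, and all points of
$L_v\setminus L_v^+$ have the label of $v$ as their trace. Different branches
may overlap. Let $\mathcal G$ be the set of bundles that have a realization.

\emph{$\mathcal G$ is closed.} It contains all paths. Given a realization, cut
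each $L_v\setminus L_v^+$ into maximal intervals on which the actual fan is
constant. There are at most $K$ of them, because along a ray roles only appear,
classes only merge and traces only get shorter. This defines a decoration. The
successors under a bound role form a ray themselves, so on adjacent intervals
their traces are equal or consecutive, and on the last interval they have
length one. Each node $v$ of the decoration has a ray, namely the upward
closure of its interval. To realize the successor bundles, assign to
$(v,\gamma)$ the $R$-successors of the points of this ray, for any
$R\in\gamma$.

\emph{$\mathcal G$ is definable.} For subtrees of bundles, define $B\preceq B'$
by recursion on $B$. It holds if both roots have the same label $\tau$, and
$B'$ has a node $v$ labelled $\tau$ such that every immediate subtree of $B$ is
$\preceq$ some immediate subtree at $v$. This is a quasi-order.

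Suppose that $B\preceq B'$, and that $B'$ is realized with some set $L$ in the
role of $L^+_{\mathrm{root}}$. Then so is $B$. Indeed, all nodes between $v$
and the root of $B'$ have label $\tau$, so we can give the ray $L_v$ to the
root of $B$ and proceed recursively. Hence $\mathcal G$ is closed downward
under $\preceq$.

Next, $\preceq$ is a well-quasi-order on the trees with a given root label
$\tau$. We use downward induction on the length of $\tau$. Keep the nodes
labelled $\tau$, and relabel each of them by the finite set of its immediate
subtrees that have a longer root label. By induction and Higman's lemma, these
sets are well-quasi-ordered by domination. By Kruskal's theorem \cite{kruskal},
finite trees with well-quasi-ordered labels are well-quasi-ordered by
homeomorphic embedding. Such an embedding between the relabelled trees implies
$\preceq$ between the original ones.

Since $\Theta$ is finite, there are therefore bundles $B_1,\dots,B_s$ with
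$\mathcal G=\{B\mid B_i\not\preceq B\text{ for all }i\}$. For a fixed $B_i$,
unfolding the definition of $\preceq$ gives an MSO sentence. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:linear}.}
Given $\Theta$ and an MSO sentence, we can decide whether $\Theta$ is refuting
and the sentence defines a closed set. The conditions on traces and paths are
finite checks. A decoration is a labelling of the original nodes by sequences
of at most $K$ fans. Its successor bundles are MSO-definable in a bounded
number of copies of the labelled tree. So the remaining condition is
effectively an MSO statement about all finite trees, and such statements are
decidable \cite{courcelle}.

By Lemmas~\ref{lem:sound} and~\ref{lem:regular}, enumerating these pairs
semi-decides the existence of a countermodel over a chain.
Lemma~\ref{lem:complete} semi-decides the opposite. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
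We distinguish three cases.

\emph{Case 1: $\lin\notin\Lambda$.} Some $\Lambda$-algebra $H$ refutes $\lin$.
After taking the quotient by a suitable prime filter, we may assume that $1$ is
join-prime in $H$. If some $a\ne0$ has $\neg a\ne0$, then
$\{0,\neg a,\neg\neg a,\neg a\vee\neg\neg a,1\}$ is a subalgebra refuting
$\lin$. Otherwise, the five elements of Lemma~\ref{lem:algebra} together with
$0$ form such a subalgebra. A finite Heyting algebra has the form $\Up(W)$, so
$\K_\Lambda$ contains a non-linear topos. By Theorem~\ref{thm:fork}, all
sixteen logics are undecidable.

\emph{Case 2: $\Lambda$ contains $\lin$ and no $\bd_k$.} By
Lemma~\ref{lem:algebra}, all finite chains validate $\Lambda$. Hence all chains
do, because a finitely generated, linearly ordered Heyting algebra is finite.
So $\K_\Lambda$ consists of the $\Set^W$ such that the cones of $W$ are chains.
By Lemma~\ref{lem:complete} and Theorem~\ref{thm:linear}, \dl{ALCHF} and
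\dl{SHF} are decidable. Every other logic contains \dl{ALCHIF}, \dl{ALCHOF} or
\dl{ALCHQ}, and is undecidable by Theorem~\ref{thm:depth}.

\emph{Case 3: $\Lambda$ contains $\lin$ and some $\bd_k$.} The cones are chains
of at most $k$ stages. By Theorem~\ref{thm:finite}, the logics that lack
nominals or inverses are decidable. If $\Lambda$ is classical, the cones are
single stages, and the other four logics are decidable too \cite{shoiq}.
Otherwise the chain of two stages validates $\Lambda$ by
Lemma~\ref{lem:algebra}, and these four are undecidable by
Theorem~\ref{thm:boolean}. \qed

\begin{corollary}
Let $\E$ be a Grothendieck topos, and let $\mathcal L$ be any logic between
\dl{ALCHOIF} and \dl{SHOIQ}, such as \dl{SHOIN}. Subsumption in $\mathcal L$ is
decidable in $\E$ iff $\E$ is Boolean.
\end{corollary}
\begin{proof}
``$\Longrightarrow$''. This is Theorem~\ref{thm:boolean}.

``$\Longleftarrow$''. If $\E$ is degenerate, every subsumption holds. Otherwise
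subsumption is the same as in $\Set$. Indeed, classical logic is sound in $\E$.
Conversely, the constant sheaf functor $\Set\to\E$ preserves finite limits,
images, unions and complements, and hence all formulas, as $\E$ is Boolean. It
sends non-empty sets to non-initial objects, so it preserves countermodels.
\qed
\end{proof}

\section{Conclusion and Future Work}

We have determined, for sixteen DLs and every intermediate logic $\Lambda$,
whether subsumption with general ontologies is decidable over $\K_\Lambda$.
Three thresholds occur: linearity, linearity with finite depth, and excluded
middle. The results also show that agreement on unsatisfiability is a weak test
of a category-theoretical semantics. In the topos of Example~\ref{ex:intro},
the unsatisfiable concepts are exactly the set-theoretical ones, because the
last stage is an ordinary model. Yet subsumption in \dl{SHOIN} is undecidable
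there.

Several questions are not settled here. We give no tight complexity bounds, and
the proof of Theorem~\ref{thm:linear} gives no bound at all.
Theorem~\ref{thm:finite} concerns the toposes $\Set^W$, and not every linear
topos of finite depth. Our decision procedures read at-least restrictions as
negations, and do not cover their existential reading. Finally, unqualified
number restrictions lie between $\mathcal F$ and $\mathcal Q$, so
Theorem~\ref{thm:main} classifies them too, except for \dl{ALCHN} and \dl{SHN}
when $\Lambda$ is linear of infinite depth.

\end{document}
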